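\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\RF}{R^{\mathrm{F}}}
\newcommand{\RJ}{R^{\mathrm{J}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Information Selection for Hypothesis Testing\\ under Falsification and Jamming Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of information sources for testing among $m$ hypotheses when an attacker, who knows the true hypothesis and all observations, can falsify or jam $A$ reports. Our objective is the worst-case expected misclassification penalty itself, and the sources may have arbitrary conditionally independent likelihoods. For falsification, we give a randomized polynomial-time algorithm that selects $O(K\eps^{-2}\ln m\ln(A+2))$ sources and comes within $\eps$ of the best $K$ sources under the same attack budget. If the benchmark faces $(1+\eps)A$ falsifications, then $O(K\eps^{-2}\ln m)$ sources suffice. The algorithm does not need to know the penalties, and among such algorithms the latter size is optimal even when there is no attacker. We then show that jamming, although it is the weaker attack, makes selection strictly more expensive. At constant accuracy and with up to $m$ decisions, the required number of sources is of order $K\ln^2 m$, up to a factor $(\ln\ln m)^2$. The proofs replace the Bayesian belief by the equilibrium of a game of pairwise tests, which stays accurate and cannot be moved far by the attacker.
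\end{abstract}

\section{Introduction}
A system that classifies its surroundings can usually read only a few of the available sensors, and some of those may be under attack. The attacker is often the very object being classified. An intruding vehicle knows what it is, and may know which sensors have detected it. It can silence exactly those sensors, or make them report a harmless target. The designer must choose the sensors before any of this happens, with the aim of keeping the expected cost of a wrong decision small.

Bhargav, Sundaram and Ghasemi \cite{bsg25} introduced robust information selection with misclassification penalties, motivated by intruders that jam or manipulate sensors. Their analysis covers an attacker who removes a set of sources without seeing the state or the data. It also assumes infinitely many samples, so that a source matters only through the hypotheses it can tell apart. In this paper we address the motivating problem directly. The observations are noisy, the attack depends on the state and the observations, and a selection is judged by the expected penalty of its best decision rule.

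Several difficulties arise. The objective is the value of an exponentially large game, and it is not submodular even without an attacker. A falsified report can steer the Bayesian belief to a hypothesis of the attacker's choice. Finally, each source can be read only once, so robustness cannot be obtained by replicating a good selection.

\subsection{Related Work}
Source selection for Bayesian learning was studied in \cite{yms21}, with penalties added in \cite{bgs24} and deletions in \cite{bsg25}. The guarantees in \cite{bsg25} come from deletion-robust optimization of submodular and weakly submodular functions \cite{osu18,bzc18,tjp18}, and concern objectives built from observationally equivalent sets. With noisy observations, information gain is submodular \cite{kg05}, but the reduction in expected penalty is not \cite{kg09}. Greedy selection has guarantees for the latter when the sources are informational substitutes \cite{cw16}. We make no such assumption.

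Testing with corrupted data goes back to Huber \cite{huber65}. The authors of \cite{mmt09,rym17,mrs21} design rules that tolerate Byzantine sensors when the set of sensors is given. The authors of \cite{vpj26} show that, for two hypotheses, removing samples and replacing samples have comparable sample complexities. For noiseless sources, identifying every hypothesis despite $A$ false reports is a set multicover problem, since each pair must be separated $2A+1$ times. Fault-tolerant coresets \cite{pss26} survive the corruption of a selected summary, for objectives that are sums over the data points. To our knowledge, no earlier selection algorithm has a guarantee for the worst-case expected penalty of general noisy sources under falsification or data-dependent jamming.

Our proofs use several existing ideas. Clipped pairwise scores come from robust and private testing \cite{huber65,ckmsu19}. Building a belief from such scores is the idea behind $\rho$-posteriors \cite{bb20,ka26}, and the particular belief we use is a logit equilibrium \cite{mp95}. Treating accuracy and stability separately follows work on targeted poisoning \cite{hkmmm22}. We select sources by multiplicative weights \cite{fs99}, in the spirit of the minimax argument of \cite{my16}. We compare two selections by simulating one from the other, as in \cite{lecam64}.

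\subsection{Contributions}
First, we give a polynomial-time selection algorithm whose risk under falsification is, in expectation, within $\eps$ of that of the best $K$ sources (Theorem~\ref{thm:fals}). It uses $O(K\eps^{-2}\ln m\ln(A+2))$ sources when both sets face the same attack budget, and $O(K\eps^{-2}\ln m)$ sources when the benchmark faces the budget $(1+\eps)A$. Next, we show that the same algorithm handles jamming with an additional factor $O(\eps^{-2}\ln M)$, where $M$ is the number of decisions (Theorem~\ref{thm:jam}).

Finally, we prove lower bounds for all algorithms that, like ours, select without knowing the penalties. They need $\Omega(K\eps^{-2}\ln m)$ sources even when $A=0$ (Theorem~\ref{thm:lb1}). Under jamming, with $M\le m$ and constant $\eps$, they need $\Omega(K(\ln m/\ln\ln m)^2)$ sources (Theorem~\ref{thm:lb2}). Thus, at constant accuracy and against the benchmark budget $(1+\eps)A$, the optimal increase in the selection budget is $\Theta(\ln m)$ for falsification and $(\ln m)^{2-o(1)}$ for jamming.

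\section{Background and Problem Formulation}
Let $\Theta=\{1,\dots,m\}$, with $m\ge2$, be the set of hypotheses. The true state $\theta$ is drawn from a prior $\pi$. Let $\cD=\{1,\dots,n\}$ be the set of sources. Source $i$ makes an observation $X_i\in O_i$, whose likelihood in state $p$ is $\ell_i(\cdot|p)$. For $S\subseteq\cD$ we write $X_S=(X_i)_{i\in S}$ and $O_S=\prod_{i\in S}O_i$. The Hamming distance is denoted by $d$, and the total variation distance by $\TV$.

\medskip
\noindent\textbf{Assumption 1:} \textit{The spaces $O_i$ are finite, the prior and the likelihoods are given as input, and the observations are independent given $\theta$.}
\medskip

Likelihoods may vanish. In particular, the infinite-sample observation model of \cite{bsg25} is the case in which each source reports the observationally equivalent set of $\theta$.

There are $M\ge2$ decisions. A penalty matrix $\Xi=[\xi_{pj}]\in[0,1]^{m\times M}$ gives the cost of decision $j$ in state $p$. Classification is the case $M=m$. For a distribution $\nu$ on decisions, let $\xi(p,\nu)=\sum_j\nu_j\xi_{pj}$. A decision rule $\varphi$ maps each report to a distribution on decisions.

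\begin{definition}[Risk under Falsification]
For $\cI\subseteq\cD$ and an integer $A\ge0$, define
\[
\RF_A(\cI;\Xi)=\min_{\varphi}\ \E\Big[\max_{y\in O_{\cI}:\ d(y,X_{\cI})\le A}\xi(\theta,\varphi(y))\Big].
\]
\end{definition}

The attacker thus knows the selection, the rule, the state and the observations. The designer is not told which reports were changed.

\begin{Problem}[Selection under Falsification]\label{prob:fals}
Given $\Xi$ and integers $1\le K\le n$ and $0\le A\le K$, minimize $\RF_A(T;\Xi)$ over all $T\subseteq\cD$ with $|T|\le K$.
\end{Problem}

Some relaxation of the selection budget is needed. Given a maximum coverage instance, let the state consist of a uniformly random element and a fair bit. Let each source reveal the element, and also reveal the bit if its set contains the element. With $A=0$, the error probability is half the uncovered fraction. By \cite{feige98}, it is NP-hard to come within any constant smaller than $1/(2e)$ of the optimum using $K$ sources. We therefore ask how many sources are needed to come within $\eps$ of the optimum.

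\section{Algorithm for Information Selection under Falsification}
We will select a set from which the reports of an unknown benchmark $T$ can be simulated. Some sources of $T$ will be read directly, and the rest will be predicted from other sources. The aim is that $b$ falsifications among the predicting sources cause at most $b$ errors in the simulated reports. The optimal rule for $T$ can then be applied to the simulation.

\subsection{Theoretical Characterization of Robust Beliefs}
We begin with two ways of comparing distributions.

\begin{definition}[Separation]
For distributions $P,Q$ on $O_S$ and $t\ge0$, let $\sigma_t(P,Q)$ be the minimum of $\Prob[d(X,X')>t]$ over all couplings of $X\sim P$ and $X'\sim Q$.
\end{definition}

The separation is symmetric and non-increasing in $t$. Gluing two couplings along their common marginal gives
\begin{equation}\label{eq:triangle}
\sigma_{t+t'}(P,P')\le\sigma_t(P,Q)+\sigma_{t'}(Q,P').
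\end{equation}

\begin{definition}[Clipped Divergence and Score]
Let $P,Q$ be distributions on a finite set and let $a\ge1$. Let $\psi(o)$ be the ratio $\frac{P(o)-Q(o)}{P(o)+Q(o)}$ clipped to $[-1/a,1/a]$, with $0/0=0$. Define
\[
w_a(P,Q)=\sum_o\big(P(o)-Q(o)\big)\psi(o),\qquad
\lambda_a^{P,Q}(o)=\frac14\Big(\psi(o)-\sum_{o'}\frac{P(o')+Q(o')}{2}\,\psi(o')\Big).
\]
\end{definition}

Note that $0\le w_a(P,Q)\le2$. We call $a$ the \emph{scale}. It is the order of the number of falsifications that a sum of scores will tolerate.

\begin{lemma}\label{lem:score}
We have $\lambda_a^{Q,P}=-\lambda_a^{P,Q}$, and any two values of $\lambda_a^{P,Q}$ differ by at most $1/(2a)$. Moreover,
\[
\E_{o\sim P}\exp\big(-\lambda_a^{P,Q}(o)\big)\le1-w_a(P,Q)/16.
\]
\end{lemma}
\begin{proof}
The first two claims follow from the definition. Write $\lambda=\lambda_a^{P,Q}$ and $w=w_a(P,Q)$. Then $\E_P\lambda=w/8$. Since $4\lambda$ is $\psi$ centered under $(P+Q)/2$, and $(P+Q)|\psi|\le|P-Q|$, we have
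\[
\E_P\lambda^2\le\sum_o(P+Q)\lambda^2\le\frac1{16}\sum_o(P+Q)\psi^2\le\frac{w}{16}.
\]
Now use $|\lambda|\le1/2$ and the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$.
\end{proof}

The next result bounds the separation of product distributions by a sum over the sources.

\begin{lemma}\label{lem:coupling}
Let $P=\bigotimes_iP_i$, $Q=\bigotimes_iQ_i$ and $W=\sum_iw_a(P_i,Q_i)$. For every $t>0$,
\[
\sigma_t(P,Q)\le\sqrt{2W}+2aW/t.
\]
\end{lemma}
\begin{proof}
Let $w_i=w_a(P_i,Q_i)$. We first find distributions $P_i',Q_i'$ such that
\begin{equation}\label{eq:split}
\TV(P_i,P_i')+\TV(Q_i,Q_i')\le2aw_i,\qquad \big\|\sqrt{P_i'}-\sqrt{Q_i'}\big\|_2^2\le2w_i.
\end{equation}
Let $\Omega$ be the set of outcomes where $|P_i-Q_i|>(P_i+Q_i)/a$. Then
\[
w_i=\frac1a\sum_{o\in\Omega}|P_i-Q_i|+\sum_{o\notin\Omega}\frac{(P_i-Q_i)^2}{P_i+Q_i}.
\]
Obtain $\bar P,\bar Q$ from $P_i,Q_i$ by replacing both with $\min(P_i,Q_i)$ on $\Omega$. Their total masses are $1-\alpha$ and $1-\beta$, where $\alpha+\beta\le aw_i$. The vectors $u=\sqrt{\bar P}$ and $v=\sqrt{\bar Q}$ satisfy $\|u-v\|_2^2\le w_i$.

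If $\alpha+\beta>1/2$, then $P_i'=Q_i'=P_i$ satisfies \eqref{eq:split}. Otherwise, let $P_i',Q_i'$ be the normalizations of $\bar P,\bar Q$. The two total variation distances are at most $\alpha$ and $\beta$. The second inequality in \eqref{eq:split} follows from $\|u\|_2\|v\|_2\ge1/2$ and
\[
\|u-v\|_2^2=(\|u\|_2-\|v\|_2)^2+\|u\|_2\|v\|_2\,\Big\|\frac{u}{\|u\|_2}-\frac{v}{\|v\|_2}\Big\|_2^2 .
\]

Let $P'=\bigotimes_iP_i'$ and $Q'=\bigotimes_iQ_i'$. The squared Hellinger distance is subadditive over products, so $\TV(P',Q')\le\|\sqrt{P'}-\sqrt{Q'}\|_2\le\sqrt{2W}$. Couple $P'$ and $Q'$ maximally. Couple $P$ with $P'$, and $Q'$ with $Q$, coordinate by coordinate. These two couplings have at most $2aW$ mismatches in total in expectation, and Markov's inequality completes the proof.
\end{proof}

Unlike log-likelihood ratios, clipped scores need not rank the hypotheses consistently. We turn them into a belief by treating them as the payoffs of a symmetric zero-sum game.

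\begin{lemma}\label{lem:equil}
For every antisymmetric $G\in\mathbb{R}^{m\times m}$ there is a unique probability vector $\mu=\mu[G]$ with $\mu_q\propto\exp((G\mu)_q)$. It has the following properties:\\
(i) $\|\mu[G]-\mu[G']\|_1\le\max_{p,q}|G_{pq}-G'_{pq}|$ for every antisymmetric $G'$;\\
(ii) $\sum_q\mu_qv_q\le\ln\sum_q\exp(v_q-G_{pq})$ for every $p\in\Theta$ and $v\in\mathbb{R}^m$.
\end{lemma}
\begin{proof}
Existence follows from Brouwer's theorem. Let $\mu,\mu'$ be fixed points for $G,G'$. Pinsker's inequality, applied in both directions, gives
\[
\|\mu-\mu'\|_1^2\le\langle\mu-\mu',\ln\mu-\ln\mu'\rangle
=\langle\mu-\mu',G\mu-G'\mu'\rangle
=\langle\mu-\mu',(G-G')\mu'\rangle .
\]
The normalizing constants cancel because the entries of $\mu-\mu'$ sum to zero, and the last step uses antisymmetry. This proves (i), and taking $G'=G$ proves uniqueness.

For (ii), write $\ln\mu_q=(G\mu)_q-\ln Z$. Averaging over $q\sim\mu$ and using $\mu^{\top}G\mu=0$ shows that $\ln Z=-\sum_q\mu_q\ln\mu_q$. Since $\mu_p\le1$, we have $(G\mu)_p\le\ln Z$. By Jensen's inequality,
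\[
\ln\sum_qe^{v_q-G_{pq}}\ge\sum_q\mu_q(v_q-G_{pq}-\ln\mu_q)=\sum_q\mu_qv_q-(G\mu)_p+\ln Z\ge\sum_q\mu_qv_q.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compute}
The function $\nu\mapsto\sum_q\nu_q\ln\nu_q+\ln\sum_qe^{(G\nu)_q}$ is $1$-strongly convex on the simplex in the $\ell_1$ norm. By antisymmetry, it equals the Kullback-Leibler divergence from $\nu$ to the vector proportional to $e^{G\nu}$. Hence its minimizer is $\mu[G]$, which can be computed to accuracy $\zeta$ in time polynomial in $m$, $\max_{p,q}|G_{pq}|$ and $1/\zeta$.
\end{remark}

\begin{definition}[Robust Belief and Prediction Error]
For $S\subseteq\cD$, $x\in O_S$ and $a\ge1$, let
\[
G^a(x)_{pq}=\sum_{i\in S}\lambda_a^{\ell_i(\cdot|p),\,\ell_i(\cdot|q)}(x_i),\qquad \mu^a(x)=\mu[G^a(x)].
\]
For any source $i\in\cD$, the prediction error in state $p$ is
\[
e_i^a(p,x)=\sum_q\mu^a_q(x)\,w_a\big(\ell_i(\cdot|p),\ell_i(\cdot|q)\big).
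\]
\end{definition}

\begin{proposition}\label{prop:belief}
The robust belief has the following properties.\\
(i) If $x,x'\in O_S$ and $d(x,x')\le2a$, then some probability vector $\nu$ satisfies both $\nu\le2\mu^a(x)$ and $\nu\le2\mu^a(x')$ entrywise.\\
(ii) If $S$ contains each source $i$ independently with probability $r_i$, and independently of $(\theta,X_{\cD})$, then
\[
\sum_{i\in\cD}r_i\,\E\big[e_i^a(\theta,X_S)\big]\le16\ln m .
\]
\end{proposition}
\begin{proof}
For (i), Lemma~\ref{lem:score} shows that the entries of $G^a(x)$ and $G^a(x')$ differ by at most $1$. By Lemma~\ref{lem:equil}(i), the entrywise minimum of the two beliefs has mass at least $1/2$. Let $\nu$ be its normalization.

For (ii), condition on $\theta=p$. Put $w_{iq}=w_a(\ell_i(\cdot|p),\ell_i(\cdot|q))$ and $v_q=\frac1{16}\sum_ir_iw_{iq}$. By independence and Lemma~\ref{lem:score},
\[
\E\exp\big(-G^a(X_S)_{pq}\big)\le\prod_i(1-r_iw_{iq}/16)\le e^{-v_q}.
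\]
Lemma~\ref{lem:equil}(ii) and Jensen's inequality now give $\E\sum_q\mu_q^a(X_S)v_q\le\ln m$, which is the claim.
\end{proof}

A report can be explained in many ways, with different numbers of falsifications and different prediction errors. The following result produces one simulation that is accurate for all explanations at once. Its proof is modeled on Lepski's method \cite{lepski90} and on the dyadic decompositions of interpolation theory \cite{bl76}.

\begin{lemma}\label{lem:center}
Let $(P_j,t_j,\delta_j)$ be a finite non-empty family, where the $P_j$ are distributions on a common product space, $t_j>0$ and $\delta_j\ge0$. Suppose that distinct values of $t_j$ differ by a factor of at least $2$, and that
\[
\sigma_{\max(t_j,t_k)}(P_j,P_k)\le\max(\delta_j,\delta_k)\quad\text{for all }j,k.
\]
Then there is a distribution $Q$ such that $\sigma_{3t_j}(P_j,Q)\le6\delta_j$ for all $j$.
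\end{lemma}
\begin{proof}
Round each positive $\delta_j$ up to an integer power of two. It suffices to prove the bound $3\delta_j$ for the rounded values. Keep one member for each pair $(t,\delta)$ that is minimal in the coordinatewise order. Number these members so that $t_1>\dots>t_r$ and $\delta_1<\dots<\delta_r$.

By gluing, there are random vectors $Z_k\sim P_k$ with $\Prob[d(Z_k,Z_{k+1})>t_k]\le\delta_{k+1}$ for $k<r$. Let $\kappa$ be the first $k$ with $d(Z_k,Z_{k+1})>t_k$, and let $\kappa=r$ if there is none. Let $Q$ be the law of $Z_\kappa$.

For each $k\le r$ we have $\Prob[\kappa<k]\le\delta_2+\dots+\delta_k\le2\delta_k$. If $\kappa\ge k$, then $d(Z_k,Z_\kappa)\le t_k+t_{k+1}+\dots\le2t_k$. Hence $\sigma_{2t_k}(P_k,Q)\le2\delta_k$.

For an arbitrary member $j$, choose a kept member $k$ with $t_k\le t_j$ and $\delta_k\le\delta_j$. Then $\sigma_{t_j}(P_j,P_k)\le\delta_j$, and \eqref{eq:triangle} gives $\sigma_{3t_j}(P_j,Q)\le3\delta_j$.
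\end{proof}

\subsection{Robust Reweighting Algorithm}
Fix $\eps\in(0,1/2]$, and put $\bar A=\max(A,1)$ and $L^*=1+\lfloor\ln\bar A/\ln(1/\eps)\rfloor$. For an integer $1\le L\le L^*$, define
\[
\cA=\{\bar A\eps^j:0\le j<L\},\qquad A_L=\lfloor\eps^LA\rfloor,\qquad e_i(p,x)=\max_{a\in\cA}e_i^a(p,x).
\]
All scales in $\cA$ are at least $1$, and $A_{L^*}=0$. For an integer $0\le b\le A$, let $a(b)$ be the smallest scale that is at least $b$. If $a(b)$ is the smallest scale in $\cA$, then $\lfloor\eps a(b)\rfloor=A_L$. Otherwise $\eps a(b)$ is itself a scale, and so it is less than $b$. In both cases,
\begin{equation}\label{eq:scale}
\lfloor\eps\,a(b)\rfloor\le b+A_L .
\end{equation}

Algorithm~\ref{alg:main} keeps a weight for each source. In each round, it selects the sources of large weight outright (the set $H$) and samples from the others (the set $S$). It then simulates an unattacked observation of $S$ and raises the weights of the sources that are predicted poorly. The penalty matrix is never used. By Remark~\ref{rem:compute}, the running time is polynomial in the input size and in the parameter $N$.

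\begin{algorithm}[htb]
\caption{Robust Reweighting Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require Prior $\pi$, likelihoods $\ell_i$, scales $\cA$ with $|\cA|=L$, integer $N\ge1$
\Ensure Set $\cI\subseteq\cD$ with $|\cI|\le2N$
\State $\tau\gets8L\ln m/N$; \quad $\bar t\gets\lceil\ln(2n)/\tau\rceil$; \quad $u_i\gets1$ for all $i\in\cD$
\For{$t=1,\dots,\bar t$}
\State $\rho_i\gets u_i/\sum_ju_j$ for all $i$; \quad $H_t\gets\{i:N\rho_i>1\}$
\State Put each $i\notin H_t$ in $S_t$ independently with probability $N\rho_i$
\State Draw $p\sim\pi$ and $x\sim\bigotimes_{i\in S_t}\ell_i(\cdot|p)$
\State For all $i$, compute $g_{i,t}\in[0,1]$ within $\tau/100$ of $\frac12\mathbf{1}[i\notin H_t]\,e_i(p,x)$
\State $u_i\gets u_i(1+g_{i,t})$ for all $i$
\EndFor
\State $(H,S)\gets(H_t,S_t)$ for a uniformly random $t\in\{1,\dots,\bar t\}$
\State \Return $\cI=H\cup S$ if $|H\cup S|\le2N$; otherwise abort and return $\cI=\emptyset$
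\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mw}
Algorithm~\ref{alg:main} aborts with probability at most $1/N$. For every source $i$,
\[
\E\big[\mathbf{1}[i\notin H]\,e_i(\theta,X_S)\big]\le48L\ln m/N .
\]
\end{lemma}
\begin{proof}
Given the weights, $|H_t\cup S_t|$ is a sum of independent indicators with mean at most $N$. Chebyshev's inequality gives the first claim.

Apply Proposition~\ref{prop:belief}(ii) at each scale, with $r_i=N\rho_i\mathbf{1}[i\notin H_t]$. Given the past, it yields $\E\sum_i\rho_ig_{i,t}\le1.01\tau$. The final weights therefore satisfy $\E\sum_ju_j\le ne^{1.01\tau\bar t}$. Since $1+g\ge2^g$ on $[0,1]$, Jensen's inequality gives
\[
(\ln2)\,\E\sum_tg_{i,t}\le\E\ln u_i\le\ln n+1.01\tau\bar t\le2.01\tau\bar t .
\]
Given $(H_t,S_t)$, the simulated pair $(p,x)$ has the law of $(\theta,X_{S_t})$. The expectation in the lemma is thus at most $2(2.01/\ln2+0.01)\tau\le6\tau$.
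\end{proof}

Now fix a benchmark $T$ with $|T|\le K$, and split it into $U=T\cap H$ and $T'=T\setminus H$. The sources in $U$ will be read directly, and those in $T'$ will be simulated. For $p\in\Theta$, $x\in O_S$ and $\gamma>0$, let
\[
P_p=\bigotimes_{i\in T'}\ell_i(\cdot|p),\qquad
\cE(p,x)=\sum_{i\in T'}e_i(p,x),\qquad
\Delta_\gamma(p,x)=2\sqrt{\cE(p,x)}+\frac{8\,\cE(p,x)}{\gamma}.
\]
By Lemma~\ref{lem:mw} and Jensen's inequality,
\begin{equation}\label{eq:eta}
\E\,\Delta_\gamma(\theta,X_S)\le2\sqrt\eta+\frac{8\eta}{\gamma},\qquad\text{where }\eta=\frac{48KL\ln m}{N}.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $a\in\cA$, $p,p'\in\Theta$ and $x,x'\in O_S$ with $d(x,x')\le2a$. Then
\[
\sigma_{\gamma a}(P_p,P_{p'})\le\Delta_\gamma(p,x)+\Delta_\gamma(p',x').
\]
\end{lemma}
\begin{proof}
Draw $q$ from the vector $\nu$ of Proposition~\ref{prop:belief}(i). The expectation of $\sum_{i\in T'}w_a(\ell_i(\cdot|p),\ell_i(\cdot|q))$ is at most $2\cE(p,x)$. Lemma~\ref{lem:coupling} and Jensen's inequality give $\E_q\,\sigma_{\gamma a/2}(P_p,P_q)\le\Delta_\gamma(p,x)$. The same holds for $(p',x')$, and \eqref{eq:triangle} completes the proof.
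\end{proof}

We can now state the main result. Throughout, $C$ denotes a sufficiently large absolute constant, and $z_+=\max(z,0)$.

\begin{theorem}\label{thm:fals}
Under Assumption 1, run Algorithm~\ref{alg:main} with $N=\lceil CLK\eps^{-2}\ln m\rceil$. It returns at most $2N$ sources, and for every $T\subseteq\cD$ with $|T|\le K$,
\[
\E\Big[\ \sup_{\Xi}\ \max_{0\le B\le A}\big(\RF_B(\cI;\Xi)-\RF_{B+A_L}(T;\Xi)\big)_+\Big]\le\eps .
\]
The supremum is over all penalty matrices, with any number of decisions. In particular, for $L=L^*$ and every $\Xi$,
\[
\E\,\RF_A(\cI;\Xi)\le\min_{|T|\le K}\RF_A(T;\Xi)+\eps .
\]
\end{theorem}
\begin{proof}
Fix $(H,S)$, suppose that the algorithm does not abort, and put $\gamma=\eps/3$.

We first construct the simulation. Given a report $y_S\in O_S$, call $(p,x)\in\Theta\times O_S$ an \emph{explanation} if $d(x,y_S)\le A$. Associate with it the triple
\[
\big(P_p,\ \gamma\,a(d(x,y_S)),\ 2\Delta_\gamma(p,x)\big).
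\]
Consider two explanations $(p,x)$ and $(p',x')$, and let $a$ be the larger of their scales. Then $d(x,x')\le2a$, so Lemma~\ref{lem:pair} verifies the pairwise condition of Lemma~\ref{lem:center}. Distinct scales differ by a factor of at least $1/\eps\ge2$. We obtain a distribution $Q(y_S)$ on $O_{T'}$ such that every explanation satisfies
\begin{equation}\label{eq:sim}
\sigma_{\eps\,a(d(x,y_S))}\big(P_p,Q(y_S)\big)\le12\Delta_\gamma(p,x).
\end{equation}

Next, fix $\Xi$ and $B\le A$. Let $\varphi$ be an optimal rule for $T$ under the attack budget $B+A_L$. Let $\bar\xi(p,x_T)$ be its largest penalty in state $p$ over all reports within distance $B+A_L$ of $x_T$. We use the following rule for $\cI$: on receiving $y$, draw $Z\sim Q(y_S)$ and apply $\varphi$ to $(y_U,Z)$.

Suppose that the state is $p$, the observation is $x\in O_{\cI}$, and the report is any $y$ with $d(x,y)\le B$. Put $b=d(x_S,y_S)$. Since $U\subseteq H$ is disjoint from $S$, we have $d(x_U,y_U)\le B-b$. By \eqref{eq:sim} and \eqref{eq:scale}, we can couple $Z$ with $X'\sim P_p$ so that $d(X',Z)\le b+A_L$, except with probability at most $12\Delta_\gamma(p,x_S)$. Outside this exceptional event, $(y_U,Z)$ is within distance $B+A_L$ of $(x_U,X')$. The expected penalty of our rule is therefore at most
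\[
\E_{X'\sim P_p}\,\bar\xi\big(p,(x_U,X')\big)+12\Delta_\gamma(p,x_S),
\]
and this bound does not depend on $y$.

Now average over $(p,x)$. The triple $(\theta,X_U,X')$ has the law of $(\theta,X_T)$, so
\[
\RF_B(\cI;\Xi)\le\RF_{B+A_L}(T;\Xi)+12\,\E\big[\Delta_\gamma(\theta,X_S)\mid H,S\big].
\]
The last term depends on neither $\Xi$ nor $B$. An abort costs at most $1$. By \eqref{eq:eta}, the expectation in the theorem is at most $24\sqrt\eta+288\eta/\eps+1/N$. Since $\eta\le48\eps^2/C$, this is at most $\eps$ when $C$ is large.
\end{proof}

The parameters enter Theorem~\ref{thm:fals} as follows.
\begin{itemize}
\item \emph{Number of scales.} With $L=1$, the size is $O(K\eps^{-2}\ln m)$ and the benchmark faces $\lfloor(1+\eps)A\rfloor$ falsifications. With $L=L^*$, the two attack budgets are equal. The factor $L^*$ is $O(\ln(A+2))$, and it is constant when $A$ is polynomial in $1/\eps$.
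\item \emph{Unknown attack budget.} Taking $A=K$ and $L=L^*$ covers every budget $B$ at once. Indeed, for $B\ge K$ the attacker can replace all reports of $T$, so $T$ is no better than the empty set.
\item \emph{Confidence.} Adding sources cannot increase the risk, since a rule may ignore them. By Markov's inequality, the union of $r$ independent runs has excess risk at most $2\eps$ with probability at least $1-2^{-r}$.
\end{itemize}

Repetition also gives one set that competes with all benchmarks simultaneously.

\begin{corollary}\label{cor:all}
Let $\beta\in(0,1)$, and let $\cI$ be the union of $\lceil\log_2(n/\beta)\rceil$ independent runs as in Theorem~\ref{thm:fals}, with $L=1$. With probability at least $1-\beta$,
\[
\RF_A(\cI;\Xi)\le\RF_{\lfloor(1+\eps)A\rfloor}(T;\Xi)+\eps\qquad\text{for all }\Xi\text{ and all }T\text{ with }|T|\le K .
\]
\end{corollary}
\begin{proof}
Call a run \emph{good} for $i$ if it does not abort and $\mathbf{1}[i\notin H]\,\E[e_i(\theta,X_S)\mid H,S]\le200\ln m/N$. By Lemma~\ref{lem:mw} and Markov's inequality, this has probability at least $1/2$. With probability at least $1-\beta$, every source $i$ therefore has a good run $\kappa(i)$.

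Given $T$, let $U=T\cap\cI$ and $T'=T\setminus\cI$. For $x\in O_{\cI}$, define $\cE(p,x)$ by evaluating each $e_i$ on the set $S$ of run $\kappa(i)$. Its mean is at most $200\eps^2/C$. Lemma~\ref{lem:pair} remains valid on $O_{\cI}$: draw a state $q_\kappa$ for each run by Proposition~\ref{prop:belief}(i), and replace $P_q$ by $\bigotimes_{i\in T'}\ell_i(\cdot|q_{\kappa(i)})$.

Now repeat the proof of Theorem~\ref{thm:fals} with $\cI$ in place of $S$. Disjointness from $U$ is no longer needed. There are at most $A$ errors on $U$ and, since there is only one scale, at most $\lfloor\eps A\rfloor$ errors on $T'$ outside the exceptional event.
\end{proof}

\section{Information Selection under Jamming}
We now consider an attacker who suppresses reports instead of changing them. For $x\in O_{\cI}$, let $\mathcal{J}_A(x)$ be the set of vectors obtained by replacing at most $A$ coordinates of $x$ with an erasure symbol. Define
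\[
\RJ_A(\cI;\Xi)=\min_\varphi\ \E\Big[\max_{y\in\mathcal{J}_A(X_{\cI})}\xi(\theta,\varphi(y))\Big].
\]
This is the deletion attack of \cite{bsg25}, carried out after seeing the state and the observations.

\begin{Problem}[Selection under Jamming]
Given $\Xi$, $K$ and $A$ as in Problem~\ref{prob:fals}, minimize $\RJ_A(T;\Xi)$ over all $T\subseteq\cD$ with $|T|\le K$.
\end{Problem}

A rule that tolerates erasures may fail on a single wrong report, so the simulation above does not apply. Instead, we simulate a report that is consistent with most of a short list of sampled states. As in \cite{ly94}, a list of length logarithmic in the number of decisions is enough.

\begin{theorem}\label{thm:jam}
Under Assumption 1, let $k=\lceil8\eps^{-2}\ln M\rceil$ and run Algorithm~\ref{alg:main} with $N=\lceil CkLK\eps^{-2}\ln m\rceil$. It returns $O(LK\eps^{-4}\ln m\ln M)$ sources, and for every $T\subseteq\cD$ with $|T|\le K$,
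\[
\E\Big[\ \sup_{\Xi\in[0,1]^{m\times M}}\ \max_{0\le B\le A}\big(\RJ_B(\cI;\Xi)-\RJ_{B+A_L}(T;\Xi)\big)_+\Big]\le\eps .
\]
\end{theorem}
\begin{proof}
Fix $\Xi$, $B$ and an outcome $(H,S)$ that does not abort, and put $\gamma=\eps/k$. Until the last step, expectations are conditional on $(H,S)$. The game between the designer and the attacker is finite. By the minimax theorem, some randomized attack on $\cI$ forces every rule to pay at least $\RJ_B(\cI;\Xi)$. Let $Y$ be the report under this attack. It suffices to find a good rule for $Y$.

Given $Y$, draw $(p_1,x_1),\dots,(p_k,x_k)$ independently from the conditional law of $(\theta,X_{\cI})$. Let $b$ be the number of erasures in $S$, and let $a=a(b)$. The vectors $x_{l,S}$ agree outside these erasures, so they are within distance $b\le a$ of each other. By Lemma~\ref{lem:pair} and gluing, we can draw $X_l'\sim P_{p_l}$, for $l=1,\dots,k$, so that
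\[
\Prob\big[d(X_1',X_l')>\gamma a\big]\le\Delta_\gamma(p_1,x_{1,S})+\Delta_\gamma(p_l,x_{l,S}).
\]
Call $l$ \emph{good} if $d(X_1',X_l')\le\gamma a$. Obtain $Z$ from $X_1'$ by erasing every coordinate on which $X'_l$ differs from $X_1'$ for some good $l$. By \eqref{eq:scale}, $Z$ has at most $\lfloor k\gamma a\rfloor\le b+A_L$ erasures. Let $\varphi$ be an optimal rule for $T$ under the budget $B+A_L$, and output a decision $j\sim\varphi(Y_U,Z)$.

The report $Y_U$ equals $x_{l,U}$ with at most $B-b$ erasures. Hence $(Y_U,Z)\in\mathcal{J}_{B+A_L}((x_{l,U},X_l'))$ whenever $l$ is good. Each pair $(p_l,x_l)$ has the law of $(\theta,X_{\cI})$, and so $(p_l,x_{l,U},X_l')$ has the law of $(\theta,X_T)$. It follows that, for every $l$,
\[
\E\,\xi_{p_lj}\le\RJ_{B+A_L}(T;\Xi)+2\,\E\,\Delta_\gamma(\theta,X_S).
\]

Given $Y$, the true state is independent of $j$. Therefore
\[
\E\,\xi_{\theta j}-\frac1k\sum_l\E\,\xi_{p_lj}
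\le\E\max_{j'}\Big(\E[\xi_{\theta j'}\mid Y]-\frac1k\sum_l\xi_{p_lj'}\Big)
\le\sqrt{\frac{\ln M}{2k}}\le\frac\eps4 .
\]
The second inequality holds because, given $Y$, each of the $M$ differences is centered and sub-Gaussian with variance proxy $1/(4k)$, by Hoeffding's lemma.

The error terms depend on neither $\Xi$ nor $B$. Averaging over $(H,S)$ and using \eqref{eq:eta}, the expectation in the theorem is at most $\eps/4+4\sqrt\eta+16k\eta/\eps+1/N$. Since $\eta\le48\eps^2/(Ck)$, this is at most $\eps$ when $C$ is large.
\end{proof}

\section{Evaluation on Worst-Case Instances}
We now show that the sizes above cannot be reduced much. Each construction consists of one collection of sources and a finite family of \emph{tasks}, each of which is a penalty matrix together with a benchmark of size $K$. Every small selection will have large excess risk on average over the tasks. Consequently, any randomized algorithm that selects so few sources without seeing the penalties has large expected excess risk on some task, whatever its running time.

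\subsection{Instances without an Attacker}
\begin{theorem}\label{thm:lb1}
Let $0<\eps\le1/16$, let $K\ge1$, and let $m\ge\eps^{-8}$ be a power of two. There are sources and tasks $(\Xi_v,T_v)$, with a uniform prior and $M=2$, such that every $\cI$ with $|\cI|\le K\ln m/(128\eps^2)$ satisfies
\[
\E_v\big[\RF_0(\cI;\Xi_v)-\RF_0(T_v;\Xi_v)\big]\ge3\eps/2,
\]
where $v$ is a uniformly random task.
\end{theorem}
\begin{proof}
Identify $\Theta$ with $\{0,1\}^h$, and let $\chi_v(p)=(-1)^{\langle v,p\rangle}$ and $s=8\eps/\sqrt K$. For each $v\in\{0,1\}^h$, let $T_v$ consist of $K$ sources, each of which outputs a sign with mean $s\chi_v(\theta)$. The matrix $\Xi_v$ charges $1$ for a wrong guess of $\chi_v(\theta)$ and $0$ for a correct one. Write $\E_0$ for the expectation over independent uniform signs.

We first bound the risk of $T_v$. It is zero for $v=0$. Otherwise it is $(1-\delta)/2$, where $\delta$ is the total variation distance between $K$ signs of mean $s$ and $K$ signs of mean $-s$. Let $\Sigma$ be the sum of the signs. H\"older's inequality and $\E_0\Sigma^4\le3K^2$ give $\E_0|\Sigma|\ge\sqrt{K/3}$. Since $Ks^2\le1/4$,
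\[
\delta=(1-s^2)^{K/2}\,\E_0\sinh\big(|\Sigma|\operatorname{artanh}s\big)\ge\frac{\sqrt3}{2}\,s\sqrt{K/3}=4\eps .
\]
So the risk of $T_v$ is at most $1/2-2\eps$.

Now let $\mu$ be the Bayesian belief given $X_{\cI}$. Let $\Lambda_p$ be the likelihood ratio of state $p$ with respect to uniform signs. Then $\E_0\Lambda_p^2=(1+s^2)^{|\cI|}\le m^{1/2}$, and
\[
\E\max_p\mu_p=\frac1m\,\E_0\max_p\Lambda_p\le\frac1m\Big(\sum_p\E_0\Lambda_p^2\Big)^{1/2}\le m^{-1/4}.
\]
Let $\hat\mu_v=\sum_p\mu_p\chi_v(p)$. Parseval's identity gives $\E_v\hat\mu_v^2=\sum_p\mu_p^2\le\max_p\mu_p$, so $\E_v\E|\hat\mu_v|\le m^{-1/8}\le\eps$. The risk of $\cI$ on task $v$ is $(1-\E|\hat\mu_v|)/2$, whose average is at least $1/2-\eps/2$.
\end{proof}

\subsection{Instances that Separate Jamming from Falsification}
\begin{theorem}\label{thm:lb2}
Let $c\ge4$ be a power of two, and put $h=2^c$ and $m=2^h$. Let $K\ge4h$ be a multiple of $16$, and put $A=K/16$. There are sources and tasks $(\Xi_V,T_V)$, with a uniform prior and $M\le m$, such that every $\cI$ with
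\[
|\cI|\le\frac{K}{512}\Big(\frac{\log_2m}{\log_2\log_2m}\Big)^2
\]
satisfies $\E_V\big[\RJ_A(\cI;\Xi_V)-\RJ_{2A}(T_V;\Xi_V)\big]\ge1/3$, where $V$ is a uniformly random task.
\end{theorem}
\begin{proof}
Identify $\Theta$ with $\{0,1\}^h$, and divide the $h$ coordinates into $c$ groups of size $h/c$. A \emph{type} $V$ consists of one coordinate from each group. A source of type $V$ outputs a uniformly random string in $\{0,1\}^c$ other than $\theta_V$, so it rules out one of the $h$ possible values of $\theta_V$. For each type, let $T_V$ consist of $K$ such sources.

A decision is a set of $h/2$ strings in $\{0,1\}^c$, so $M\le2^h=m$. The matrix $\Xi_V$ charges $1$ if the set does not contain $\theta_V$, and $0$ otherwise.

We first bound the risk of $T_V$. The rule chooses a set containing all strings that are absent from the report, whenever there are at most $h/2$ of them. The string $\theta_V$ is always absent. So the rule can fail only if some $h/2$ other strings are observed at most $2A=K/8$ times in total. For a fixed set of such strings, the count is binomial with $K$ trials and success probability at least $1/2$. Hoeffding's inequality and a union bound give
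\[
\RJ_{2A}(T_V;\Xi_V)\le2^he^{-9K/32}\le(2e^{-9/8})^{h}<0.01 .
\]

Next, we attack $\cI$ on task $V$, at first ignoring the budget. The attacker erases the output of a source of type $V'$ whenever it agrees with $\theta$ on $V'\setminus V$. Each of the other strings is reported with probability $1/(h-1)$, so the law of the report depends only on $\theta_{V'\setminus V}$. The whole report is therefore independent of $\theta_V$, and every rule pays $1/2$.

A source of type $V'$ is erased with probability $(2^{|V\cap V'|}-1)/(h-1)$. For a uniformly random $V$, and since $c^2\le h$,
\[
\E_V\,2^{|V\cap V'|}=(1+c/h)^c\le1+2c^2/h .
\]
The expected number of erasures, averaged over $V$, is thus at most $4c^2|\cI|/h^2\le A/8$. Let the attacker erase nothing when this number would exceed $A$. This event has average probability at most $1/8$, so $\E_V\RJ_A(\cI;\Xi_V)\ge3/8$. Since $3/8-0.01>1/3$, the result follows.
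\end{proof}

\begin{remark}
On these same instances, Theorem~\ref{thm:fals} competes with the benchmarks under falsification using $O(K\ln m)$ sources at constant $\eps$. Jamming is more expensive because it leaves a stronger benchmark: a report that rules out a value remains trustworthy under jamming, but not under falsification. In particular, the dependence on $M$ in Theorem~\ref{thm:jam} cannot be removed.
\end{remark}

\section{Conclusion}
We showed that information sources can be selected in polynomial time with a guarantee on the worst-case expected penalty, against an attacker who knows the state and the observations. When the penalties are not known at selection time and the benchmark faces a slightly larger attack budget, the selection budget must grow by a factor $\Theta(\eps^{-2}\ln m)$ for falsification. For jamming, the factor is $(\ln m)^{2-o(1)}$ at constant accuracy.

Three questions remain open. Equal attack budgets cost us an additional factor $L^*=O(\ln(A+2))$, and we do not know whether it is necessary. Our lower bounds do not apply to algorithms that use the penalty matrix. Finally, only the selection is shown to be efficient. The decision rules in our proofs serve to bound the risk, and computing a near-optimal rule for the selected sources is a separate problem.

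\end{document}
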